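\documentclass[11pt,a4paper]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\norm}[1]{\left\|#1\right\|}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}

\title{On the independence needed in the fast\\ Johnson-Lindenstrauss transform into $\ell_1$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We determine how far the independence of the signs of the sparse matrix can be reduced in Wolff's fast Johnson-Lindenstrauss transform from $\ell_2^n$ into $\ell_1^d$. Let the accuracy $\eps$ and the failure probability $\delta$ be small, let $d$ be a large constant multiple of $\eps^{-2}\log(1/\delta)$, and let the number of non-zero entries per row be at least a large constant multiple of $\eps^{-2}\log(n/\delta)$. We show that the least $r$ for which every $r$-wise independent family of signs works has order
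\[
 \frac1\eps\Big(1+\frac{\log(1/\delta)}{\log(1/\eps)}\Big).
\]
When the two multiples grow, we also find the sharp asymptotic form of this threshold. It is a staircase whose steps have height $\pi^2/(3\eps)$. For comparison, $O(\log(1/\delta))$-wise independence is enough for a dense sign matrix acting into $\ell_2$.
\end{abstract}

\section{Introduction}

The Johnson-Lindenstrauss lemma~\cite{JL} is usually deduced, by a union bound, from a statement about a single vector.

\begin{theorem}\label{thm:JL}
Let $\eps,\delta\in(0,\frac12)$ and $d\ge C\eps^{-2}\log(1/\delta)$, where $C$ is a universal constant. There is a random linear map $f\colon\ell_2^n\to\ell_2^d$ such that for each unit vector $u$,
\[
 \Pr\big(\,|\norm{f(u)}_2-1|>\eps\,\big)\le\delta .
\]
\end{theorem}

The same is true for the target space $\ell_1^d$. Ailon and Chazelle~\cite{AC} obtained both versions with a map $PHD$, where $D$ is a diagonal matrix of random signs, $H$ is the Walsh-Hadamard matrix and $P$ is a sparse Gaussian matrix. Matou\v{s}ek~\cite{Mat} showed that the non-zero entries of $P$ may be random signs as well. In the $\ell_2$ case the sparsity of the Gaussian matrix was later optimized in~\cite{FHL}.

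Wolff~\cite{W} reduced the randomness of this construction. He gave $P$ a fixed number $k$ of non-zero entries per row, and he made the diagonal of $D$ only $O(\log(n/\delta))$-wise independent. The $dk$ signs of $P$ remain fully independent in~\cite{W}, so one may try to limit their independence too. For the target $\ell_2$ this is a standard step. Clarkson and Woodruff~\cite{CW} showed that a normalized dense matrix of $O(\log(1/\delta))$-wise independent signs satisfies Theorem~\ref{thm:JL}, however small $\eps$ is, and such matrices are building blocks of the derandomization in~\cite{KMN}. Wolff remarks that the methods of that line of work do not appear to extend to $\ell_1$.

In this paper we show that the obstruction is real and find its size. Take $d$ and $k$ of the same order as in~\cite{W}, with large enough constants. For small $\eps$ and $\delta$, the order of independence which is necessary and sufficient for the $\ell_1$ embedding is, up to a constant factor,
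\[
 \eps^{-1}\big(1+\log(1/\delta)/\log(1/\eps)\big).
\]
In particular the cost of accuracy and the cost of confidence multiply. Under the asymptotic assumptions of Section~\ref{sec:results} the threshold is approximately
\begin{equation}\label{eq:informal}
 \frac{\pi^2}{3\eps}\left\lceil\frac{\log(1/\delta)}{\log\big(\sqrt\eps\,d/\log(1/\delta)\big)}\right\rceil .
\end{equation}

Each part of~\eqref{eq:informal} is visible in the example which gives the lower bound. A coordinate of $PHDu$ is nearly a standard Gaussian variable. Suppose that, near the origin, its law is pushed towards a lattice which contains $0$ and has spacing of order $\sqrt\eps$. This can lower the first absolute moment by the factor $1-\eps$ while preserving about $\pi^2/(6\eps)$ moments, and it affects only about $\sqrt\eps\,d$ rows. We switch the perturbation on in these rows by means of $(2b-1)$-wise independent bits. A monomial can then detect the change only if it has high degree in $2b$ different rows. Nevertheless all the switches are on with probability roughly $(b/(\sqrt\eps\,d))^{b-1}$. Our upper bound says that there is no substantially worse example.

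The closest earlier work concerns threshold functions. It is known that $r$-wise independence determines the distribution function of a linear form up to an error $O(r^{-1/2})$, which is the right order for the majority function; see~\cite{BGP,DGJSV,DKN}. Our upper bound builds on the smoothing method of Kane, Nelson and Woodruff~\cite{KNW} and on its multivariate form~\cite{DKN}. We combine it with Vaaler's extremal functions~\cite{V} and with a randomized rounding, which prevents the spectra from growing when high moments are taken. The lower bound uses duality between laws and polynomials, as in~\cite{BGP,BS,PYY}, and the switches are the extremal bits studied by Peled, Yadin and Yehudayoff~\cite{PYY}. Limited independence has also been used to construct Euclidean sections of $\ell_1$ with bounded distortion~\cite{AM}. We are not aware of an earlier determination of the independence needed for the $\ell_1$ version of Theorem~\ref{thm:JL}, even up to a constant factor.

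Our results concern what follows from $r$-wise independence alone. They do not exclude that a particular family of signs, or a generator of another kind such as the one in~\cite{I}, does better.

\section{Notation}\label{sec:notation}

Let $\eps,\delta\in(0,\frac12)$, let $n$ be a power of $2$, and let $d\ge1$ and $1\le k\le n$ be integers. Logarithms are natural, and we put
\[
 L=\log(1/\delta),\qquad \mu=\sqrt{2/\pi}.
\]
A family of symmetric random signs is \emph{$r$-wise independent} if every subfamily of at most $r$ of them is independent. Equivalently, every polynomial of degree at most $r$ has the same expectation as for fully independent signs. We write $\E_0$ and $\Pr_0$ when the signs are fully independent.

The transform is built from three mutually independent objects.
\begin{itemize}
\item The $n\times n$ diagonal matrix $D$, whose diagonal consists of $2\lceil\log(n/\delta)\rceil$-wise independent signs.
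\item Independent, uniformly distributed $k$-element subsets $J_1,\dots,J_d$ of $\{1,\dots,n\}$.
\item An $r$-wise independent family $x=(x_{i,j})_{i\le d,\,j\le k}$ of $dk$ signs. We write $x_i=(x_{i,1},\dots,x_{i,k})$.
\end{itemize}
The $i$th row of the $d\times n$ matrix $P$ has the entry $\sqrt{n/k}\,x_{i,j}$ at the $j$th smallest element of $J_i$, and vanishes outside $J_i$. Let $H$ be the orthogonal Walsh-Hadamard matrix, whose first column is $n^{-1/2}(1,\dots,1)^T$, and set
\[
 f=\frac1d\,PHD\colon\ \ell_2^n\to\ell_1^d .
\]
For $r\ge dk$ this is the map of~\cite{W}. For $k=n$ the matrix $P$ is a dense sign matrix.

We denote by $r^*$ the least integer $r$ such that, for every $r$-wise independent $x$, every $D$ as above and every unit vector $u$,
\begin{equation}\label{eq:JL1}
 \Pr\big(\,|\norm{f(u)}_1-\mu|>\eps\mu\,\big)\le2\delta .
\end{equation}
Inequality~\eqref{eq:JL1} is the conclusion of the $\ell_1$ theorem of~\cite{W}.

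The letter $G$ stands for a standard normal variable and $\varphi$ for its density. Thus $\E|G|=\mu$ and $\max\varphi=\varphi(0)=\mu/2$. The Fourier transform is $\hat g(t)=\int g(z)e^{-\ii tz}\,dz$. The \emph{spectrum} of $g$ is the support of $\hat g$, in the sense of distributions if necessary.

\section{The results}\label{sec:results}

The first two theorems estimate the worst possible failure probability for a given $r$.

\begin{theorem}[lower bound]\label{thm:lower}
For every $\eta\in(0,\frac12)$ there is $C=C(\eta)$ with the following property. Assume $\eps\le1/C$, $d\ge C\eps^{-2}$ and $C\eps^{-2}\le k\le n$. Let $b$ be an integer with $1\le b\le\eps^2d$, and let
\[
 r\le(1-\eta)\frac{\pi^2}{3\eps}\,b .
\]
Then there is an $r$-wise independent family $x$ such that, for all fixed $D,J_1,\dots,J_d$,
\[
 \Pr\big(\norm{f(e_1)}_1<(1-\eps)\mu\big)\ge C^{-b}\Big(\frac{b}{\sqrt\eps\,d}\Big)^{b-1}.
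\]
\end{theorem}

\begin{theorem}[upper bound]\label{thm:upper}
For every $\eta\in(0,\frac12)$ there is $C=C(\eta)$ with the following property. Assume $\eps\le1/C$, $d\ge C\eps^{-2}$ and $C\eps^{-2}\log(2n/\delta)\le k\le n$. Let $b$ be an integer with $1\le b\le\eps^2d$, and let
\[
 r\ge(1+\eta)\frac{\pi^2}{3\eps}\,b .
\]
Then for every $r$-wise independent family $x$ and every unit vector $u$,
\[
 \Pr\big(\,|\norm{f(u)}_1-\mu|>\eps\mu\,\big)
 \le\delta+\Big(\frac{Cb}{\sqrt\eps\,d}\Big)^{b}+Ce^{-\eps^2d/C}+Ce^{-b\eps^{-1/4}} .
\]
\end{theorem}

Together they locate the threshold.

\begin{theorem}[the threshold]\label{thm:threshold}
For every $\eta\in(0,\frac12)$ there is $C=C(\eta)$ with the following property. Assume $\eps,\delta\le1/C$,
\[
 C\eps^{-2}L\le d\le e^{\eps^{-1/4}}L
 \qquad\text{and}\qquad
 C\eps^{-2}\log(2n/\delta)\le k\le n .
\]
Put $\Lambda=\log(\sqrt\eps\,d/L)$. Then
\[
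 (1-\eta)\frac{\pi^2}{3\eps}\Big\lceil(1-\eta)\frac L\Lambda\Big\rceil
 \ \le\ r^*\ \le\
 (1+\eta)\frac{\pi^2}{3\eps}\Big\lceil(1+\eta)\frac L\Lambda\Big\rceil .
\]
\end{theorem}

Let us describe three special cases. First take $\eta=\frac14$ in Theorem~\ref{thm:threshold}, and suppose in addition that $d\le\eps^{-3}L$. Then $\Lambda$ has order $\log(1/\eps)$, so
\[
 r^*=\Theta\Big(\frac1\eps\Big(1+\frac{\log(1/\delta)}{\log(1/\eps)}\Big)\Big)
\]
with universal constants.

Next, let $\eps\to0$ and $L/\log(1/\eps)\to\infty$. Suppose that $\eps^2k/\log(2n/\delta)$ and $\eps^2d/L$ tend to infinity, the latter more slowly than every power of $1/\eps$. Then $\Lambda\sim\frac32\log(1/\eps)$, and therefore
\[
 r^*=\Big(\frac{2\pi^2}{9}+o(1)\Big)\frac{\log(1/\delta)}{\eps\log(1/\eps)} .
\]

Finally, fix an integer $b\ge1$ and let $3\eps r/\pi^2$ stay in a compact subset of $(b,b+1)$ as $\eps\to0$. Suppose, say, that $\eps^{-2}\log^2(1/\eps)\le d\le\eps^{-10}$, that $\delta\le d^{-b}$, and that $k$ is as in Theorem~\ref{thm:upper} for a small enough $\eta$. Theorem~\ref{thm:lower} with $b+1$ and Theorem~\ref{thm:upper} with $b$ show that the worst failure probability has order
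\[
 (\sqrt\eps\,d)^{-b}.
\]
Thus each additional $\pi^2/(3\eps)$ of independence gains one power of $\sqrt\eps\,d$. Below the first step, Theorem~\ref{thm:lower} with $b=1$ gives a failure probability bounded away from zero, however large $d$ is.

As for implementation, $r$-wise independent signs $x$ can be generated from $O(r\log(dk))$ random bits~\cite{ABI}, in place of the $dk$ bits spent on them in~\cite{W}. For $k=n$ the whole map then needs $O((r+\log(n/\delta))\log(dn))$ bits. For $k<n$ the sets $J_i$ must still be sampled.

\section{Proofs}

Fix $\eta\in(0,\frac12)$ and put $\theta=\eta/100$. From now on $C$ and $c$ denote positive constants which depend at most on $\eta$ and may change from line to line. The words ``large'' and ``small'' refer to thresholds depending only on $\eta$. The argument has five steps.
\begin{enumerate}
\item We perturb the law of one row so that the first absolute moment of its sum drops, although no polynomial of low degree is affected.
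\item We couple the perturbations in different rows. This gives Theorem~\ref{thm:lower}.
\item We prove a deviation inequality, under limited independence, for sums of functions with bounded spectrum.
\item We enclose $|z|$ between two such functions and split them into three frequency ranges. This gives Theorem~\ref{thm:upper}.
\item We choose $b$ and obtain Theorem~\ref{thm:threshold}.
\end{enumerate}

\subsection{A perturbation of one row}

The shape of the perturbation is a localized Fej\'er kernel with its constant term removed.

\begin{lemma}\label{lem:profile}
There is a real Schwartz function $g\ge-1+\theta$, with compact spectrum contained in $\{|t|\ge1\}$, such that
\[
 \int_\R|y|g(y)\,dy\le-(1-2\theta)\frac{2\pi^2}3 .
\]
\end{lemma}

\begin{proof}
Let $\varrho$ be the convolution square of a smooth even probability density supported in $[-\frac12,\frac12]$. Then $w(y)=\int e^{\ii sy}\varrho(s)\,ds$ is a Schwartz function with $0\le w\le1$. For an integer $K\ge2$ put
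\[
 g(y)=(1-\theta)\,w(y/K)\sum_{0<|\ell|<K}\Big(1-\frac{|\ell|}K\Big)e^{\ii\ell(1+1/K)y}.
\]
The sum is at least $-1$, because the Fej\'er kernel is non-negative. The frequencies of $g$ are $\ell(1+1/K)+s/K$ with $|s|\le1$, and they have modulus at least $|\ell|\ge1$. In particular $g=g_2''$ for the Schwartz function $g_2$ with $\hat g_2(t)=-\hat g(t)/t^2$. Integration by parts gives
\[
 \int|y|g(y)\,dy=2g_2(0)
 =-2(1-\theta)\sum_{0<|\ell|<K}\Big(1-\frac{|\ell|}K\Big)\int\frac{\varrho(s)\,ds}{(\ell(1+1/K)+s/K)^2}.
\]
As $K\to\infty$ this tends to $-(1-\theta)2\pi^2/3$, by dominated convergence.
\end{proof}

In the rest of this subsection we work on a single cube $\{-1,1\}^k$, and $Z$ denotes the sum of the coordinates divided by $\sqrt k$.

\begin{prop}\label{prop:row}
Let $m$ be a large integer and $k\ge m^2$. There is $h\colon\{-1,1\}^k\to\R$ such that $\E_0(hQ)=0$ for every polynomial $Q$ of degree at most $m$, and
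\[
 -1\le h\le C,\qquad \E_0|h|\le\frac C{\sqrt m},\qquad
 \E_0\big(h|Z|\big)\le-(1-5\theta)\frac{\pi^2\mu}{6m}.
\]
\end{prop}

\begin{proof}
Put $\omega^2=2(1+2\theta)m$ and $h_0(z)=g(\omega z)$, with $g$ from Lemma~\ref{lem:profile}. The main task is to show that
\begin{equation}\label{eq:almost}
 \big|\E_0\,h_0(Z)p(Z)\big|\le Cm^{-2}\,\E_0|p(Z)|
\end{equation}
for every real polynomial $p$ in one variable of degree at most $m$.

The variable $Z$ takes values in $\mathcal L=\{(2j-k)/\sqrt k:j\in\Z\}$, a lattice with spacing $\Delta=2/\sqrt k\le2/m$. By Stirling's formula,
\begin{equation}\label{eq:local}
 \Pr_0(Z=z)=\Delta\varphi(z)\exp\big(O((1+z^4)/k)\big)
 \qquad(z\in\mathcal L,\ |z|\le\sqrt k/2).
\end{equation}
Let $\mathcal H_m$ be the space of products of $\varphi$ with polynomials of degree at most $m$. It is spanned by the first $m+1$ Hermite functions, which are eigenfunctions of the Fourier transform and of $-d^2/dz^2+z^2$. Hence it is invariant under the Fourier transform, and with $M=\sqrt{2m+1}$,
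\begin{equation}\label{eq:osc}
 \norm{F'}_2^2+\norm{zF}_2^2\le M^2\norm F_2^2\qquad(F\in\mathcal H_m).
\end{equation}
Here the norms refer to Lebesgue measure. We apply this to $F=p\varphi$.

\emph{The size of $F$.} By~\eqref{eq:osc} we have $\norm F_\infty^2\le\norm F_2\norm{F'}_2\le M\norm F_2^2$, and the interval $[-2M,2M]$ carries at least $\frac34$ of $\int F^2$. On each cell of $\mathcal L$ meeting this interval, compare $F^2$ with its value at the left endpoint. This gives
\[
 \tfrac34\norm F_2^2\le\Delta\sum_{z\in\mathcal L,\,|z|\le3M}F(z)^2+2\Delta\norm F_2\norm{F'}_2 .
\]
The last term is at most $\frac14\norm F_2^2$ for large $m$. Since $k\ge m^2$, formula~\eqref{eq:local} gives $\Delta\varphi(z)\le C\,\Pr_0(Z=z)$ for the points in the sum. Therefore
\[
 \tfrac12\norm F_2^2\le C\norm F_\infty\E_0|p(Z)|\le CM^{1/2}\norm F_2\,\E_0|p(Z)|,
\]
and so
\begin{equation}\label{eq:size}
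 \norm F_2+\norm F_\infty\le C\sqrt m\,\E_0|p(Z)| .
\end{equation}

\emph{The high frequencies of $F$.} Multiplication by the variable maps $\mathcal H_m$ into $\mathcal H_{m+1}$. Repeated use of~\eqref{eq:osc} thus gives $\|t^j\hat F\|_2^2\le(2m+2j)^j\|\hat F\|_2^2$. With $j=\lfloor\theta m\rfloor$, the Cauchy-Schwarz inequality yields
\[
 \int_{|t|\ge\omega}|\hat F(t)|\,dt
 \le C\sqrt\omega\,\Big(\frac{1+\theta}{1+2\theta}\Big)^{j/2}\norm F_2\le e^{-cm}\norm F_2 .
\]
The function $\hat h_0$ is bounded by $C$ and supported in $\{\omega\le|t|\le C\omega\}$. Since $2\pi/\Delta\ge\pi m$, its translates by the multiples of $2\pi/\Delta$ have disjoint supports, all contained in $\{|t|\ge\omega\}$. By Poisson summation,
\begin{equation}\label{eq:poisson}
 \Big|\Delta\sum_{z\in\mathcal L}h_0(z)F(z)\Big|
 \le\frac1{2\pi}\sum_{\ell\in\Z}\int\big|\hat h_0(2\pi\ell/\Delta-t)\,\hat F(t)\big|\,dt
 \le Ce^{-cm}\norm F_2 .
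\end{equation}

\emph{Return to the cube.} We compare the sum in~\eqref{eq:poisson} with $\E_0h_0(Z)p(Z)$. By~\eqref{eq:local}, their parts with $|z|\le1$ differ by at most $Ck^{-1}\E_0|p(Z)|$. For $|z|>1$ we have $|h_0(z)|\le Cm^{-3}z^{-6}$, so the remaining parts are bounded by $Cm^{-3}\norm F_\infty$ and $Cm^{-3}\E_0|p(Z)|$, respectively. Together with~\eqref{eq:size} and~\eqref{eq:poisson}, this proves~\eqref{eq:almost}.

Now let $Q$ be a real polynomial of degree at most $m$ on the cube. Averaging over permutations of the coordinates shows that $\E_0[Q\,|\,Z]=p(Z)$ with $\deg p\le m$. Hence~\eqref{eq:almost} gives $|\E_0h_0(Z)Q|\le Cm^{-2}\E_0|Q|$. By the Hahn-Banach theorem there is a function $h_1$ on the cube with $|h_1|\le Cm^{-2}$ such that
\[
 h=h_0(Z)-h_1
\]
is orthogonal to all these $Q$. Clearly $-1\le h\le C$ for large $m$.

It remains to estimate the two expectations. Use~\eqref{eq:local} for $|z|\le1$ and the decay of $h_0$ for $|z|>1$. After the substitution $y=\omega z$ we obtain Riemann sums with mesh $\omega\Delta\le C/\sqrt m$. Thus, as $m\to\infty$ and uniformly in $k\ge m^2$,
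\[
 \omega\,\E_0|h_0(Z)|\to\frac\mu2\int|g(y)|\,dy,\qquad
 \omega^2\,\E_0\big(h_0(Z)|Z|\big)\to\frac\mu2\int|y|g(y)\,dy .
\]
The function $h_1$ contributes $O(m^{-2})$ to each expectation. Since $(1-2\theta)/(1+2\theta)\ge1-4\theta$, both estimates follow.
\end{proof}

\subsection{Coupling the rows and the proof of the lower bound}

The next lemma is essentially known; sharper estimates are proved in~\cite{BGP,PYY}. We include a short proof of the form we need.

\begin{lemma}\label{lem:bits}
Let $p\in(0,\frac12]$ and let $b\ge1$, $N\ge2b$ be integers. There are $(2b-1)$-wise independent variables $y_1,\dots,y_N\in\{0,1\}$, each with mean $p$, such that
\[
 \Pr(y_1=\dots=y_N=1)\ge C_p^{-b}(b/N)^{b-1},
\]
where $C_p$ depends only on $p$.
\end{lemma}

\begin{proof}
Let $\pi_p$ be the product law with marginals $p$. The functions $\chi_T(y)=\prod_{i\in T}(y_i-p)/\sqrt{p(1-p)}$ form an orthonormal basis of $L^2(\pi_p)$. Put $s=((1-p)/p)^{2b-1}$ and consider the functional
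\[
 \Gamma(Q)=Q(1,\dots,1)+s\,Q(0,\dots,0)
\]
on polynomials of degree at most $2b-1$. We have $\Gamma(\chi_T)=0$ if $|T|=2b-1$, and $|\Gamma(\chi_T)|\le C_p^b$ if $|T|\le2b-2$. The number of sets of the second kind is at most $(N/b)^{2b-2}(1+b/N)^N\le e^b(N/b)^{2b-2}$. Hypercontractivity gives $\norm Q_{L^2(\pi_p)}\le C_p^{\deg Q}\norm Q_{L^1(\pi_p)}$; see~\cite[Chapter 10]{OD}. So, after enlarging $C_p$,
\[
 |\Gamma(Q)|\le\alpha^{-1}\norm Q_{L^1(\pi_p)},\qquad \alpha=C_p^{-b}(b/N)^{b-1}.
\]
By the Hahn-Banach theorem, $\Gamma(Q)=\int Qw\,d\pi_p$ for some $w$ with $|w|\le\alpha^{-1}$. Take the non-negative measure $(1-\alpha w)\pi_p$, and add mass $\alpha$ at $(1,\dots,1)$ and mass $\alpha s$ at $(0,\dots,0)$. The resulting measure agrees with $\pi_p$ on all polynomials of degree at most $2b-1$, including the constants. It is the required law.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
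Put $Z_i=k^{-1/2}\sum_jx_{i,j}$. Since $HDe_1=\pm n^{-1/2}(1,\dots,1)^T$, we have $\norm{f(e_1)}_1=\frac1d\sum_i|Z_i|$ for all $D,J_1,\dots,J_d$.

Let $m=\lceil(1-\eta)\pi^2/(6\eps)\rceil$, so that $r\le2bm$ and $k\ge m^2$. Take $h$ from Proposition~\ref{prop:row}, and let $B\ge1$ be the constant which bounds it from above. Its positive and negative parts $h_+,h_-$ have the same mean $v$, and $0<v\le C\sqrt\eps$. Put $p=1/(B+1)$ and $\tau=(1+1/B)v<1$. Define three probability densities with respect to the uniform law on $\{-1,1\}^k$:
\[
 \nu_1=\frac{h_+}v,\qquad\nu_0=\frac{h_-}v,\qquad\nu_*=\frac{1-h_--h_+/B}{1-\tau}.
\]
With $\bar\nu=p\nu_1+(1-p)\nu_0$ we have
\begin{equation}\label{eq:mix}
 (1-\tau)\nu_*+\tau\bar\nu=1,\qquad
 (1-\tau)\nu_*+\tau\nu_1=1+h,\qquad
 \nu_y=\bar\nu+(y-p)\frac hv
\end{equation}
for $y\in\{0,1\}$.

\emph{The construction.} Let $N=2b+\lceil4\tau d\rceil\le C\sqrt\eps\,d$. Choose a set $I\subset\{1,\dots,d\}$ by including each index independently with probability $\tau$. If $|I|\le N$, let $(y_i)_{i\in I}$ be the first $|I|$ bits from Lemma~\ref{lem:bits}. Otherwise let them be independent bits with mean $p$. Given $I$ and the bits, draw the rows $x_i$ independently, with density $\nu_{y_i}$ for $i\in I$ and density $\nu_*$ for $i\notin I$.

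\emph{Independence.} Consider a monomial $\prod_iQ_i(x_i)$ of total degree at most $2bm$. At most $2b-1$ of the factors $Q_i$ have degree above $m$, and all the others are orthogonal to $h$. By the third identity in~\eqref{eq:mix}, the conditional expectation of the monomial given $I$ and the bits depends, for fixed $I$, on at most $2b-1$ bits. Its expectation is therefore the same as if the bits were always fully independent. In that case $x$ would be uniform, by the first identity in~\eqref{eq:mix}. Thus $x$ is $2bm$-wise independent.

\emph{Failure.} Let $\Pr'$ describe the modified experiment in which all the bits equal $1$. By the second identity in~\eqref{eq:mix}, the rows are then independent with density $1+h$. We have $\E_0|Z_i|\le\mu+3/\sqrt k$, by~\eqref{eq:BE} below. Hence, for small $\eps$ and $k\ge C\eps^{-2}$,
\[
 \E'|Z_i|\le\mu+\frac3{\sqrt k}-(1-5\theta)\frac{\pi^2\mu}{6m}\le\Big(1-\eps-\frac{\eta\eps}4\Big)\mu,
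 \qquad \E'Z_i^2\le1+B .
\]
Since $d\ge C\eps^{-2}$, Chebyshev's inequality shows that the event $\mathcal E=\{\frac1d\sum_i|Z_i|<(1-\eps)\mu\}$ satisfies $\Pr'(\mathcal E)\ge\frac34$. By Markov's inequality, $\Pr'(|I|>N)\le\frac14$. In the original experiment, given any $I$ with $|I|\le N$, all the bits equal $1$ with probability at least $\alpha=C_p^{-b}(b/N)^{b-1}$. Consequently
\[
 \Pr(\mathcal E)\ge\alpha\,\Pr'\big(\mathcal E\cap\{|I|\le N\}\big)\ge\frac\alpha2
 \ge C^{-b}\Big(\frac b{\sqrt\eps\,d}\Big)^{b-1}.\qedhere
\]
\end{proof}

\subsection{Sums of functions with bounded spectrum}

We recall two facts about independent variables. The first is the $L^1$ Berry-Esseen bound (see e.g.~\cite[Section 4.3]{W}). If $a\in\R^k$ is a unit vector and $g$ is $1$-Lipschitz, then
\begin{equation}\label{eq:BE}
 |\E_0\,g(\langle a,x_1\rangle)-\E g(G)|\le3\norm a_3^3 .
\end{equation}
The second is the moment form of Bernstein's inequality. Let $Y_i$ be independent and centered, with $\E|Y_i|^j\le\frac{j!}2v_iB^{j-2}$ for all integers $j\ge2$. If $q\ge1$ is an integer and $v\ge\max(\sum_iv_i,\,qB^2)$, then
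\begin{equation}\label{eq:Bernstein}
 \E\Big(\sum_iY_i\Big)^{2q}\le(Cqv)^q .
\end{equation}

We also need an auxiliary estimate for characteristic functions. For $\norm a_2^2\le cr$ it follows from Taylor's formula, as in~\cite{KNW,DKN}. To reach the range required here we use a variation-of-constants argument, familiar from the error analysis of the Lanczos method~\cite{Lub}.

\begin{lemma}\label{lem:char}
Let $x$ be $r$-wise independent with $r$ large, and let $a$ be a real vector with $\norm a_2^2\le2(1-\eta/3)r$. Then
\[
 \big|\E e^{\ii\langle a,x\rangle}-\E_0e^{\ii\langle a,x\rangle}\big|\le e^{-cr}.
\]
\end{lemma}

\begin{proof}
Index the signs by a single letter $j$. Put $a'=a/2$, $S=\langle a',x\rangle$ and $s=\lfloor r/2\rfloor$. For large $r$ we have $\norm{a'}_2^2\le(1-\eta/6)(s-1)$. Let $F_t^{(\ell)}$ be the part of degree $\ell$ in the multilinear expansion of
\[
 e^{\ii tS}=\prod_j\big(\cos(ta'_j)+\ii x_j\sin(ta'_j)\big),\qquad0\le t\le1 .
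\]
Then $\E_0|F_t^{(\ell)}|^2$ is the probability of exactly $\ell$ successes in independent trials with success probabilities $\sin^2(ta_j')$. These probabilities sum to at most $\norm{a'}_2^2$, so Chernoff's bound gives
\begin{equation}\label{eq:chernoff}
 \sum_{\ell\ge s-1}\E_0|F_t^{(\ell)}|^2\le e^{-cr}.
\end{equation}

Multiplication by $S$ equals $A+A^*$, where $A$ sends the monomial $x_T=\prod_{j\in T}x_j$ to $\sum_{j\notin T}a'_jx_{T\cup\{j\}}$ and the adjoint refers to $\E_0$. As a map from degree $s-1$ to degree $s$, the operator $A$ has norm at most $\sqrt s\norm{a'}_2\le s$. Indeed, each coefficient of the image is a sum of $s$ terms, to which one applies the Cauchy-Schwarz inequality.

Let $p_t=\sum_{\ell<s}F_t^{(\ell)}$. Comparing degrees in $\partial_te^{\ii tS}=\ii Se^{\ii tS}$, we find
\[
 R_t:=\partial_tp_t-\ii Sp_t=\ii\big(A^*F_t^{(s)}-AF_t^{(s-1)}\big).
\]
The polynomial $|R_t|^2$ has degree at most $r$. Hence $\E|R_t|^2=\E_0|R_t|^2\le s^2e^{-cr}=:\zeta^2$, by~\eqref{eq:chernoff}. Since $p_0=1$ and $\partial_t(e^{-\ii tS}p_t)=e^{-\ii tS}R_t$, we have $|p_1-e^{\ii S}|\le\int_0^1|R_t|\,dt$ pointwise. Thus $p_1-e^{\ii S}$ has $L^2$ norm at most $\zeta$ under both laws, and $p_1^2-e^{2\ii S}$ has $L^1$ norm at most $\zeta(2+\zeta)$ under both laws. Finally, $\E p_1^2=\E_0p_1^2$.
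\end{proof}

Let $\mathcal W(\omega,A)$ be the class of functions $z\mapsto\int e^{\ii tz}\,d\nu(t)$, where $\nu$ is a complex measure on $[-\omega,\omega]$ of total variation at most $A$. By Fourier inversion, a continuous integrable function $g$ with spectrum in $[-\omega,\omega]$ belongs to $\mathcal W(\omega,\omega\norm g_1)$.

Fix unit vectors $a_1,\dots,a_d\in\R^k$ and write
\[
 Z_i=\langle a_i,x_i\rangle,\qquad
 \Sigma(g)=\sum_{i=1}^d\big(g(Z_i)-\E_0g(Z_i)\big).
\]
Lemma~\ref{lem:char} cannot be applied directly to high moments of $\Sigma(g)$, because they involve powers of $g$, which have wider spectra. We therefore replace $g(Z_i)$ by a random variable all of whose conditional moments have narrow spectrum.

\begin{lemma}\label{lem:round}
Let $A\ge1$. For $z\in\R$ let $X(z)$ be a random variable with values in $[-B,B]$, and suppose that for every $j\ge1$ the function $g_j(z)=\E X(z)^j$ belongs to $\mathcal W(\omega,AB^j)$. Let $r$ be large, and let the integer $q\ge1$ and the number $v$ satisfy
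\[
 q\omega^2\le(1-\eta/3)r,\qquad v\ge\max\Big(\sum_i\E_0g_2(Z_i),\ qB^2\Big).
\]
If $x$ is $r$-wise independent, then for all $t>0$,
\begin{equation}\label{eq:round}
 \Pr\big(|\Sigma(g_1)|\ge t\big)\le\Big(\frac{Cqv}{t^2}\Big)^q+\Big(\frac{2ABd}t\Big)^{2q}e^{-cr}.
\end{equation}
\end{lemma}

\begin{proof}
Given $x$, draw $X_1,\dots,X_d$ independently, $X_i$ having the law of $X(z)$ at $z=Z_i$. Put $m_i=\E_0g_1(Z_i)$ and $Y=\sum_i(X_i-m_i)$. By Jensen's inequality, $\E\Sigma(g_1)^{2q}\le\E Y^{2q}$.

Expand $Y^{2q}$ into $(2d)^{2q}$ products of factors $X_i$ and $-m_i$. Given $x$, the expectation of one product is a constant times $\prod_{i\in I}g_{j_i}(Z_i)$, where $I$ is a set of at most $2q$ distinct rows. It is thus an integral of $\exp(\ii\sum_{i\in I}t_iZ_i)$ over $|t_i|\le\omega$, against a measure of total variation at most $(AB)^{2q}$. The coefficient vector of the linear form $\sum_{i\in I}t_iZ_i$ has squared norm $\sum_{i\in I}t_i^2\le2q\omega^2$. Lemma~\ref{lem:char} gives
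\[
 \E Y^{2q}\le\E_0Y^{2q}+(2ABd)^{2q}e^{-cr}.
\]
Under $\E_0$ the $X_i$ are independent, so $\E_0Y^{2q}\le(Cqv)^q$ by~\eqref{eq:Bernstein}. Markov's inequality finishes the proof.
\end{proof}

\subsection{Approximation of $|z|$ and the proof of the upper bound}

Let $\xi$ be a random variable with density proportional to $y^{-4}\sin^4(y/4)$. It is symmetric with finite variance, and its density has spectrum in $[-1,1]$. For $\omega>0$ put
\[
 \rho_\omega(z)=\frac1{\omega(1+\omega^2z^2)},\qquad
 U_\omega(z)=\E\rho_\omega(z+\xi/\omega),\qquad
 F_\omega(z)=\E|z+\xi/\omega| .
\]
The function $\rho_\omega$ is $1$-Lipschitz, has integral $\pi/\omega^2$ and decreases as $\omega$ grows. The following lemma is classical in substance; the minorant comes from Vaaler's work~\cite{V}.

\begin{lemma}\label{lem:approx}
\textup{(i)} The function $U_\omega$ has spectrum in $[-\omega,\omega]$, and $c\rho_\omega\le U_\omega\le C\rho_\omega$.

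\textup{(ii)} There are functions $M_\omega^-(z)\le|z|\le M_\omega^+(z)$ with
\[
 \int_\R\big|M_\omega^\pm(z)-|z|\big|\,dz=\frac{2\pi^2}{3\omega^2},
\]
such that each of $M_\omega^-$, $M_\omega^+$ and $F_\omega$ has spectrum in $[-\omega,\omega]$, is $C$-Lipschitz and differs from $|z|$ by at most $C\rho_\omega(z)$.
\end{lemma}

\begin{proof}
Both $U_\omega$ and $F_\omega$ are convolutions with the density of $\xi/\omega$, which gives their spectra. The ratio of $1+(y+\xi)^2$ to $1+y^2$, as well as its inverse, is at most $2(1+\xi^2)$. This proves (i). The function $F_\omega$ is $1$-Lipschitz, and
\[
 0\le F_\omega(z)-|z|=\frac2\omega\E(\xi-\omega|z|)_+\le C\rho_\omega(z).
\]

Following~\cite{V}, consider the entire functions of exponential type $2\pi$
\[
 K(y)=\Big(\frac{\sin\pi y}{\pi y}\Big)^2,\qquad
 S(y)=\Big(\frac{\sin\pi y}\pi\Big)^2\Big(\frac2y+\sum_{j\ne0}\frac{\operatorname{sgn}j}{(y-j)^2}\Big).
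\]
From $\sum_{j\in\Z}(y-j)^{-2}=(\pi/\sin\pi y)^2$ we obtain, for $y>0$,
\[
 1-S(y)=\Big(\frac{\sin\pi y}\pi\Big)^2\int_0^\infty\big(t\coth(t/2)-2\big)e^{-yt}\,dt .
\]
Since $0\le t\coth(t/2)-2\le t^2/6$, the even function $E(y)=|y|-yS(y)$ satisfies $0\le E\le K/3$. It vanishes at all integers. By the Paley-Wiener-Schwartz theorem, $yS(y)$ has spectrum in $[-2\pi,2\pi]$. Hence $\hat E(t)=-2/t^2$ for $|t|\ge2\pi$, and Poisson summation gives
\[
 0=\sum_{j\in\Z}E(j)=\hat E(0)-\sum_{\ell\ne0}\frac2{(2\pi\ell)^2}=\int E-\frac16 .
\]
As $\int K=1$, the functions $M^-(y)=yS(y)$ and $M^+(y)=yS(y)+K(y)/3$ enclose $|y|$, and each is at $L^1$ distance $\frac16$ from it. Put $M_\omega^\pm(z)=\frac{2\pi}\omega M^\pm(\frac{\omega z}{2\pi})$.

Only the Lipschitz bound for $M_\omega^\pm$ remains. The difference $M_\omega^\pm-F_\omega$ is bounded by $C\rho_\omega$ and has spectrum in $[-\omega,\omega]$. It therefore lies in $\mathcal W(\omega,C/\omega)$, and its derivative is bounded by $C$.
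\end{proof}

\begin{prop}\label{prop:conc}
There is $\gamma=\gamma(\eta)\in(0,1)$ with the following property. Let $\eps,d,b,r$ be as in Theorem~\ref{thm:upper}, and suppose that $\sum_i\norm{a_i}_3^3\le\gamma\eps d$. If $x$ is $r$-wise independent, then
\[
 \Pr\Big(\Big|\frac1d\sum_{i=1}^d|Z_i|-\mu\Big|>(\mu-\theta)\eps\Big)
 \le\Big(\frac{Cb}{\sqrt\eps\,d}\Big)^b+Ce^{-c\eps^2d}+Ce^{-b\eps^{-1/4}}.
\]
\end{prop}

\begin{proof}
Set
\[
 \omega^2=\Big(1+\frac\eta2\Big)\frac{\pi^2}{3\eps},\qquad
 \omega_0=\eps^{-1/3},\qquad T=\frac1{\theta\eps},\qquad t=\theta\eps d .
\]
Then $b\omega^2\le(1-\eta/3)r$. By Lemma~\ref{lem:approx} and $\varphi\le\mu/2$,
\[
 |\E M_\omega^\pm(G)-\mu|\le\frac{\pi^2\mu}{3\omega^2}\le(1-0.4\eta)\mu\eps .
\]
For small $\gamma$, inequality~\eqref{eq:BE} now gives
\begin{equation}\label{eq:mean}
 \Big|\frac1d\sum_i\E_0M_\omega^\pm(Z_i)-\mu\Big|\le(1-0.4\eta)\mu\eps+\theta\eps .
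\end{equation}

We decompose $M_\omega^\pm=\psi^\pm+\chi+\Phi+R$, where
\[
 \psi^\pm=M_\omega^\pm-F_{\omega/2},\qquad
 \chi=F_{\omega/2}-F_{\omega_0},\qquad
 \Phi(z)=\E\min\big(|z+\xi/\omega_0|,T\big).
\]
For small $\eps$ the remainder $R=F_{\omega_0}-\Phi$ satisfies
\[
 0\le R(z)\le\frac{\E(z+\xi/\omega_0)^2}T\le\theta\eps(z^2+1).
\]
Suppose that
\begin{equation}\label{eq:good}
 |\Sigma(\psi^+)|,\ |\Sigma(\psi^-)|,\ |\Sigma(\chi)|,\ |\Sigma(\Phi)|\le t
 \qquad\text{and}\qquad\sum_iZ_i^2\le2d .
\end{equation}
Then $|\Sigma(R)|\le3t$, and so $|\Sigma(M_\omega^\pm)|\le6t$. Since $M_\omega^-\le|\cdot|\le M_\omega^+$, it follows from~\eqref{eq:mean} that
\[
 \Big|\frac1d\sum_i|Z_i|-\mu\Big|\le(1-0.4\eta)\mu\eps+7\theta\eps\le(\mu-\theta)\eps .
\]

It remains to bound the probability that~\eqref{eq:good} fails. In each use of Lemma~\ref{lem:round} below we have $A\le\eps^{-2}$, $B\le C/\eps$ and $q\le2b\eps^{-1/4}$. Since $r\ge b/\eps$ and $\eps$ is small, the last term of~\eqref{eq:round} is then at most
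\[
 (C\eps^{-4})^{4b\eps^{-1/4}}e^{-cb/\eps}\le e^{-b\eps^{-1/4}}=:\zeta .
\]

\emph{High and middle frequencies.} Let $1\le\omega_2\le\omega_1\le\omega$, and let $g$ be a real continuous function with spectrum in $[-\omega_1,\omega_1]$ and $|g|\le C\rho_{\omega_2}$. By Lemma~\ref{lem:approx}(i), a constant multiple $U$ of $U_{\omega_2}$ satisfies $|g|\le U\le C\rho_{\omega_2}$. Its supremum $B$ has order $1/\omega_2$. Let $X(z)$ take the values $B$, $-B$ and $0$ with probabilities
\[
 \frac{U(z)+g(z)}{2B},\qquad\frac{U(z)-g(z)}{2B},\qquad1-\frac{U(z)}B .
\]
Its $j$th moment is $B^{j-1}g(z)$ for odd $j$ and $B^{j-1}U(z)$ for even $j$. This function belongs to $\mathcal W(\omega_1,AB^j)$ with $A=C\omega_1/\omega_2$. By~\eqref{eq:BE}, applied to $\rho_{\omega_2}$,
\[
 \sum_iB\,\E_0U(Z_i)\le\frac{Cd}{\omega_2}\big(\omega_2^{-2}+\gamma\eps\big)\le\frac{Cd}{\omega_2^3}=:v .
\]
If $q\le2b$, then $q\le2\eps^2d$, and hence $qB^2\le v$. If also $q\omega_1^2\le b\omega^2$, Lemma~\ref{lem:round} yields
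\[
 \Pr(|\Sigma(g)|\ge t)\le\Big(\frac{Cq}{\eps^2\omega_2^3d}\Big)^q+\zeta .
\]
For $g=\psi^\pm$ we take $(\omega_1,\omega_2,q)=(\omega,\omega/2,b)$, and the first term is at most $(Cb/(\sqrt\eps\,d))^b$. For $g=\chi$ we take $(\omega_1,\omega_2,q)=(\omega/2,\omega_0,2b)$. The first term is then at most $(Cb/(\eps d))^{2b}\le(C^2b/d)^b$, because $b\le\eps^2d$.

\emph{Low frequencies.} For $\Phi$ we take $X(z)=\min(|z+\xi/\omega_0|,T)$ and $B=T$. The $j$th moment of $X(z)$ is $T^j$ minus the convolution of $(T^j-|z|^j)_+$ with the density of $\xi/\omega_0$. It belongs to $\mathcal W(\omega_0,AT^j)$ with $A=1+2T\omega_0$. The second moment is at most $z^2+1$. Put $v=2d$ and
\[
 q=\min\big(\lceil b\eps^{-1/4}\rceil,\ \lfloor c_1\eps^2d\rfloor\big),
\]
where $c_1=c_1(\eta)$ is small. Then $q\ge1$ by the assumption on $d$. Moreover $qT^2\le v$ and $q\omega_0^2\le2b\eps^{-11/12}\le r/2$. Lemma~\ref{lem:round} gives
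\[
 \Pr(|\Sigma(\Phi)|\ge t)\le\Big(\frac{Cq}{\eps^2d}\Big)^q+\zeta\le e^{-q}+\zeta .
\]

\emph{The sum of squares.} For the same $q$, the polynomial $(\sum_i(Z_i^2-1))^{2q}$ has degree at most $4q\le r$, so its expectation may be computed under $\E_0$. There the $Z_i$ are independent and subgaussian with a universal constant, and~\eqref{eq:Bernstein} bounds the expectation by $(Cqd)^q$. Hence $\Pr(\sum_iZ_i^2>2d)\le(Cq/d)^q\le e^{-q}$.

Since $e^{-q}\le\zeta+e^{1-c_1\eps^2d}$, adding these estimates completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $V=HDu$, which is a unit vector. By~\cite[Section 4.1]{W}, with probability at least $1-\delta$ we have $\norm V_\infty^2\le2e\log(2n/\delta)/n$. Fix such a $V$ and put $\lambda^2=2e\log(2n/\delta)/k$. By the assumption on $k$, we may take $\lambda/\eps$ to be as small as we wish in terms of $\eta$.

Write $\sqrt{n/k}\,(V_j)_{j\in J_i}=\sigma_ia_i$, where $\sigma_i\ge0$ and $a_i\in\R^k$ is a unit vector. Then
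\[
 \norm{f(u)}_1=\frac1d\sum_i\sigma_i|Z_i| .
\]
The variable $\sigma_i^2$ has mean $1$, and it is the sum of a sample without replacement from numbers in $[0,\lambda^2]$. By Hoeffding's theorem~\cite[Theorem 4]{Hoe}, its exponential moments do not exceed those for sampling with replacement. Convexity of the exponential therefore gives
\[
 \E e^{t\sigma_i^2}\le\exp\big((e^{t\lambda^2}-1)/\lambda^2\big)\qquad(t\in\R).
\]
Choose $e^{t\lambda^2}=s$ and use $s\log s\ge s-1$. We find that $\Pr(\sigma_i\ge s)$ for $s>1$, and $\Pr(\sigma_i\le s)$ for $0<s<1$, are at most $e^{-(s-1)^2/\lambda^2}$. Integrating these tails gives $\E\exp((\sigma_i-1)^2/(2\lambda^2))\le3$. The $\sigma_i$ are independent, so
\begin{equation}\label{eq:sigma}
 \sum_i(\sigma_i-1)^2\le5\lambda^2d
\end{equation}
outside an event of probability at most $3^de^{-5d/2}\le e^{-d}$.

Fix sets $J_i$ for which~\eqref{eq:sigma} holds. If $\sigma_i\ge\frac12$, then $\norm{a_i}_3^3\le\norm{a_i}_\infty\le2\lambda$. Otherwise $\norm{a_i}_3^3\le1\le4(\sigma_i-1)^2$. Thus
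\[
 \sum_i\norm{a_i}_3^3\le(2\lambda+20\lambda^2)d\le\gamma\eps d .
\]
Since $x$ is independent of $D$ and the $J_i$, Proposition~\ref{prop:conc} applies. Its proof shows that~\eqref{eq:good} fails with at most the probability stated there. On the event~\eqref{eq:good} we have $|\frac1d\sum_i|Z_i|-\mu|\le(\mu-\theta)\eps$. On the same event the Cauchy-Schwarz inequality gives
\[
 \Big|\norm{f(u)}_1-\frac1d\sum_i|Z_i|\Big|
 \le\frac1d\Big(\sum_i(\sigma_i-1)^2\Big)^{1/2}\Big(\sum_iZ_i^2\Big)^{1/2}
 \le\sqrt{10}\,\lambda\le\theta\eps .
\]
Hence $|\norm{f(u)}_1-\mu|\le\eps\mu$. Adding the exceptional probabilities proves the theorem.
\end{proof}

\subsection{The threshold}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Let $C_1\ge1$ be a constant for which Theorem~\ref{thm:lower} holds with $\eta$ and Theorem~\ref{thm:upper} holds with $\eta/2$. We take the constant $C$ of the present theorem large in terms of $C_1$ and $\eta$. Then $L$ and $\Lambda$ are large, and
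\[
 \tfrac32\log(1/\eps)\le\Lambda\le\eps^{-1/4}.
\]
Both values of $b$ used below therefore satisfy $1\le b\le L\le\eps^2d$.

For the upper bound take $b=\lceil(1+\eta)L/\Lambda\rceil$ and $r=\lceil(1+\eta/2)\pi^2b/(3\eps)\rceil$. In Theorem~\ref{thm:upper}, the second and the fourth term are each at most
\[
 (C_1e^{-\Lambda})^b\le3^{-b}e^{-b\Lambda/(1+\eta)}\le\delta/3 .
\]
The third term is at most $\delta/3$ by the assumption on $d$. So~\eqref{eq:JL1} holds, and $r^*\le r\le(1+\eta)\pi^2b/(3\eps)$.

For the lower bound take $b=\lceil(1-\eta)L/\Lambda\rceil$. Then $b\ge L/(2\Lambda)$, so
\[
 C_1\sqrt\eps\,d/b\le2C_1\Lambda e^\Lambda\le e^{(1+\eta)\Lambda}.
\]
Also $b-1<(1-\eta)L/\Lambda$. For every $r\le(1-\eta)\pi^2b/(3\eps)$, Theorem~\ref{thm:lower} gives an $r$-wise independent family whose failure probability is at least
\[
 C_1^{-1}e^{-(1+\eta)\Lambda(b-1)}\ge C_1^{-1}\delta^{1-\eta^2}>2\delta,
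\]
because $\delta$ is small. Hence $r^*>(1-\eta)\pi^2b/(3\eps)$.
\end{proof}

\end{document}
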